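# The Sample Size Needed to Find the Predictor Factors of a Gaussian Supervised Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supervised factor model of Huang, Lu and Li (2023) is an $N$-dimensional vector autoregression (VAR) with $r_1$ response factors and $r_2$ predictor factors. With $s$ lags and fixed ranks it has $O(N+s)$ parameters, yet their error bounds involve the product $sN$. This paper shows that, once the assumed bounds on the spectral density are removed, the product is unavoidable up to a logarithm. We consider Gaussian VAR($s$) processes whose predictor factors have strengths of constant order, where $s\to\infty$, $r_1=O(r_2)$, $r_2=o(s)$ and $r_2s\log s=o(N)$. The minimax threshold for consistent estimation of the predictor factor space is $\pi r_2sN/\log s$ observations if $r_2=o(\log s)$, and $sN$ observations if $r_2/\log s\to\infty$. Both constants are exact, and in between the threshold is determined within a factor of $2\sqrt2$. For fixed ranks $r_1\ge r_2$, the minimax risk jumps at the threshold from that of a random guess to zero. For fixed ranks and spectral bounds $K^{-1}$ and $K$ with $K/\log^2s\to\infty$, the threshold has order $N\min\{K,s/\log s\}$.

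## 1. Introduction

Low-rank structure is a standard way to make a large VAR estimable; see Reinsel (1983), Negahban and Wainwright (2011) and Wang et al. (2022). Huang, Lu and Li (2023), henceforth HLL, use it for models with long lags,

$$y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t,\qquad A_j=U_1G_jU_2',\tag{1.1}$$

where $y_t\in\mathbb R^N$ and the loadings $U_i\in\mathbb R^{N\times r_i}$ are common to all lags. The span of $U_1$ is the response factor space. The span of $U_2$ is the predictor factor space, and it identifies the combinations of variables that drive the system.

Suppose that $s$ of the first $T_0$ lags are active and that the effective sample size is $n$. HLL prove a squared error bound of order $s\{(r_1\wedge r_2)N+\log T_0\}/n$, under a sample size condition that includes $n\gtrsim s^2N$. Since the loadings are shared, each further lag adds only $r_1r_2$ parameters, and one may expect that $n\gg N+s$ suffices for fixed ranks. HLL also assume that two quantities controlling the spectral density, $\kappa_{\rm RSC}$ and $\kappa_{\rm RSS}$, stay away from zero and infinity, and they regard this as a simplification. When $s$ grows, however, these quantities can degenerate even though the coefficients and the variance remain bounded. This paper determines how many observations are then needed.

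The first main contribution is a minimax lower bound, which shows that counting parameters gives the wrong answer. If the predictor factors act through narrow-band filters, only the Fourier coefficients of the data inside the band are informative about $U_2$. When there are fewer than $r_2N$ of them, a fixed fraction of the loadings remains undetermined. With $s$ lags and fixed $r_2$, the band can be as small as a fraction $(\log s)/(\pi s)$ of all frequencies. This leads to the sample size $\pi r_2sN/\log s$.

The second main contribution is the converse. Under the growth conditions in the abstract, a constrained least squares estimator finds the predictor factor space above this sample size, or above $sN$ if that is smaller. It does so uniformly over a Gaussian class with feedback and unknown innovation covariance. The two bounds have the same leading constant when $r_2/\log s$ tends to zero or to infinity. In the latter case the threshold equals the number of regressors in one equation of an unrestricted VAR.

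The third main contribution consists of two refinements for fixed ranks. If $r_1\ge r_2$, then below the threshold no estimator improves on a random guess in the worst case. We also find how the threshold depends on spectral bounds, and we obtain a lower bound for exponentially decaying coefficients with decay rate tending to one. Our examples have $\kappa_{\rm RSC}\to0$ whenever they force $n/N\to\infty$, so they do not contradict HLL. They limit what any extension of those results can achieve.

Earlier lower bounds for low-rank or linearly restricted autoregressions include Han, Xu and Liu (preprint), Zheng and Cheng (2021) and Zheng, Jedra and Proutiere (2025). They are expressed through the number of free parameters and population second moments, and they do not exhibit this product of dimension and lag order. The limits for shared subspaces in Zhang and Xia (2018) and Agterberg (2026) concern matrices observed with independent noise. Spectral bounds as a tool for high-dimensional VARs are due to Basu and Michailidis (2015).

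The closest idea comes from blind deconvolution. The sufficient sample size of Ahmed, Recht and Romberg (2014) multiplies the dimension of one signal by the spectral peakedness of the other. Concentration of a finite filter in a band is classical (Dolph, 1946; Slepian, 1978), and our converse uses the sharp Remez inequality of Tikhonov and Yuditskii (2020). To our knowledge, the minimax thresholds obtained here are new.

Section 2 establishes the threshold, Section 3 gives the refinements, and Section 4 concludes. Appendix A states the results quoted from the literature, and Appendix B contains the proofs. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, $\preceq$ for the positive semidefinite order, and $L$ for the lag operator. The set of $N\times r$ matrices with orthonormal columns is $\mathcal O^{N\times r}$. Constants $c,C>0$ may change from line to line, and a subscript $\epsilon$ indicates dependence on $\epsilon$.

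## 2. Sample size for estimating the predictor factor space

### 2.1 Supervised factor models without spectral bounds

We observe $y_1,\dots,y_T$ from a stationary VAR($s$) process with i.i.d. $N(0,\Sigma_\varepsilon)$ innovations, and we put $n=T-s$. Let $A(z)=\sum_{j=1}^sA_jz^j$ and $\Psi(z)=\{I-A(z)\}^{-1}=I+\sum_{j\ge1}\Psi_jz^j$. The tensor $\mathcal A$ has frontal slices $A_j$, and $\mathcal A_{(1)}=(A_1,\dots,A_s)$. The columns of the $A_j$ span the response factor space $\mathbb M_1$, and their rows span the predictor factor space $\mathbb M_2$. Let $P_2$ be the orthogonal projection onto $\mathbb M_2$.

**Assumption 1 (Model class).**

(i) $\det\{I-A(z)\}\ne0$ for $|z|\le1$, $\ \tfrac12I\preceq\Sigma_\varepsilon\preceq2I$, and $\operatorname{var}(y_t)\preceq3r_2I$.

(ii) $\dim\mathbb M_1\le r_1$, $\ \dim\mathbb M_2=r_2$, and $P_2\preceq\sum_jA_j'A_j\preceq4P_2$.

Denote this class of processes by $\mathcal P$. Part (ii) says that every predictor factor has strength of constant order. No further bounds are imposed on

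$$\kappa_{\rm RSC}=\lambda_{\min}(\Sigma_\varepsilon)\min_{|z|=1}\sigma_{\min}^2\{\Psi(z)\},\qquad \kappa_{\rm RSS}=\lambda_{\max}(\Sigma_\varepsilon)\max_{|z|=1}\sigma_{\max}^2\{\Psi(z)\}.$$

**Assumption 2 (Growth rates).** $s\to\infty$, $\ 1\le r_1=O(r_2)$, $\ r_2=o(s)$, and $r_2s\log s=o(N)$.

This covers fixed ranks with $s$ of order $\log N$, or a power of $N$ with exponent below one. Constants may depend on the bound for $r_1/r_2$.

For a projection $\widehat P$ of rank $r_2$, define the loss and the minimax risk by

$$e_{\rm sub}(\widehat P)=\frac{\|\widehat P-P_2\|_{\rm F}^2}{2r_2}=1-\frac{\operatorname{tr}(\widehat PP_2)}{r_2},\qquad \mathcal R_n=\inf_{\widehat P}\sup_{\mathcal P}\mathbb E\,e_{\rm sub}(\widehat P).$$

The loss is the average squared sine of the principal angles, and a random guess has risk $1-r_2/N$. As in HLL, let $e_{\rm est}(\widehat{\mathcal A})=\sum_j\|\widehat A_j-A_j\|_{\rm F}^2$. We state the risk bounds in the range

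$$r_2N=o(n),\qquad n\le s^2N,\tag{2.1}$$

which contains the threshold.

### 2.2 Minimax lower bound

Write $y_t=(y_{1t},f_t',x_t')'$ with $f_t\in\mathbb R^{r_2}$. Let $(\varepsilon_{1t},f_t',x_t')'$ be standard Gaussian white noise, and consider

$$y_{1t}=\sum_{k=1}^{r_2}b_k(L)(f_{kt}+\gamma_k'x_t)+\varepsilon_{1t}.\tag{2.2}$$

The filters $b_k(z)=\sum_{j=1}^sb_{kj}z^j$ are known and have orthonormal coefficient vectors. Only $\Gamma=(\gamma_1,\dots,\gamma_{r_2})$ is unknown, and $\|\Gamma\|_{\rm op}\le1$.

Put $W=(0,I,\Gamma')'$ and $b=(b_1,\dots,b_{r_2})'$. Then $A(z)=e_1b(z)'W'$ and $A(z)^2=0$, so $\Psi_j=A_j$. Moreover, $\sum_jA_j'A_j=WW'$ and $\operatorname{var}(y_t)=I+\|W\|_{\rm F}^2e_1e_1'$. Hence (2.2) belongs to $\mathcal P$.

Let $\psi(u)=(u^{2/3}-1)^{3/2}$ for $u\ge1$, and $\psi(u)=0$ for $u<1$. Note that $\psi(u)/u$ increases to one.

**Theorem 1 (Lower bound).** *Suppose that Assumption 2 and (2.1) hold, and fix $\epsilon\in(0,1)$. For all large $s$,*

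$$\mathcal R_n\ge c_\epsilon\min\left[1,\ \frac Nn\exp\left\{\pi r_2\,\psi\left(\frac{(1-\epsilon)sN}{n}\right)\right\}\right].$$

*The same bound holds for the minimax risk under the loss $e_{\rm est}/r_2$. Both bounds already hold in the submodel (2.2) with suitable known filters.*

Three features of this example should be noted. First, the signal is strong, since at least half of the variance of $y_{1t}$ is predictable. Secondly, the response factor, the lag filters and $\Sigma_\varepsilon=I$ are all known. Finally, if the presample values are observed, the Fisher information for $\Gamma$ is $T$ times the identity for every choice of orthonormal filters. The Cramér–Rao bound therefore gives the order $N/n$ and misses the exponential factor.

### 2.3 Constrained least squares estimation and the threshold

Let $\Theta$ be the compact set of $N\times N\times s$ tensors that satisfy Assumption 1(ii). Define

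$$\widehat{\mathcal A}\in\operatorname*{arg\,min}_{\mathcal B\in\Theta}\sum_{t=s+1}^T\Big\|y_t-\sum_{j=1}^sB_jy_{t-j}\Big\|_2^2,\tag{2.3}$$

and let $\widehat P$ be the projection onto its predictor factor space.

**Theorem 2 (Upper bound).** *Suppose that Assumption 2 and (2.1) hold, and fix $\epsilon\in(0,1)$. For all large $s$,*

$$\sup_{\mathcal P}\mathbb E\,e_{\rm sub}(\widehat P)\le C_\epsilon\frac{N\log^2s}{n}\exp\left\{\frac{(1+\epsilon)\pi r_2sN}{n}\right\}.$$

*If $n\ge(1+\epsilon)sN$, the left-hand side is at most $C_\epsilon N(\log s)/n$.*

To compare the two theorems, put

$$\beta=\frac{\log s}{\pi r_2},\qquad n_-=\frac{sN}{(1+\beta^{2/3})^{3/2}},\qquad n_+=\frac{sN}{\max(1,\beta)}.$$

We always have $1\le n_+/n_-\le2\sqrt2$.

**Corollary 1 (Sample size threshold).** *Suppose that Assumption 2 holds, and fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)n_-$, then $\liminf\mathcal R_n>0$. If $n\ge(1+\epsilon)n_+$, then $\mathcal R_n\to0$. Moreover:*

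*(a) If $r_2=o(\log s)$, then $n_-\sim n_+\sim\pi r_2sN/\log s$. If in addition $n/n_+\to\tau\in(1,\infty)$, then $\mathcal R_n=s^{-1+1/\tau+o(1)}$.*

*(b) If $r_2/\log s\to\infty$, then $n_-\sim n_+\sim sN$.*

For fixed ranks, the threshold exceeds the number of parameters by a factor of order $s/\log s$. It is not symmetric in the two ranks. The bounds of HLL depend on $r_1\wedge r_2$, whereas the threshold in (a) is proportional to $r_2$ and free of $r_1$. By (b), the worst-case saving over $sN$ disappears once $r_2$ is much larger than $\log s$, even with a single response factor.

## 3. Two refinements for fixed ranks

### 3.1 An all-or-nothing transition

Corollary 1 leaves room for partial recovery below the threshold. The next result rules it out by means of processes with $U_1=U_2$, the dynamic factor case in Remark 2 of HLL. These processes have a spectral trough in place of the peak in (2.2).

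**Theorem 3 (No recovery below the threshold).** *Suppose that Assumption 2 holds with fixed $r_1\ge r_2$, and fix $\epsilon\in(0,1)$. If $n\le(1-\epsilon)\pi r_2sN/\log s$, then $\mathcal R_n\to1$. Moreover, no test of standard Gaussian white noise against $\mathcal P$ has both its size and its maximal type II error tending to zero.*

Together with Corollary 1, this shows that the limit of $\mathcal R_n$ jumps from one to zero at $\pi r_2sN/\log s$.

### 3.2 Dependence on spectral bounds and on the decay rate

Let $\mathcal R_n(K)$ be the minimax risk over the members of $\mathcal P$ with $\kappa_{\rm RSC}\ge1/K$ and $\kappa_{\rm RSS}\le K$. Here $K$ may vary with $s$ and may be infinite. Put $m_K=\min\{K,s/\log s\}$.

**Theorem 4 (Spectral bounds).** *Suppose that Assumption 2 holds with fixed ranks. There is a constant $C$, depending only on the ranks, such that the following hold for $K\ge C$.*

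*(a) If $n\le Nm_K/80$, then $\liminf\mathcal R_n(K)>0$. The same is true under the loss $e_{\rm est}$.*

*(b) If $n\ge CNm_K$ and $n/(N\log^2s)\to\infty$, then $\mathcal R_n(K)\to0$.*

For bounded $K$, which is the setting of HLL, a sample size $n\gg N\log^2s$ thus suffices for the predictor factor space, in place of their $n\gtrsim s^2N$. For $K\gg\log^2s$, the required sample size has exact order $Nm_K$. It grows linearly in $K$ until it reaches the order in Corollary 1.

Theorem 2 of HLL treats coefficients that decay like $\rho^j$, and its bound contains the factor $N/\{n\log(1/\rho)\}$. Without spectral bounds, no estimator is uniformly consistent while this factor is large.

**Corollary 2 (General linear process).** *Let $\rho\uparrow1$ with $\log\{1/(1-\rho)\}=o(N)$. Consider the invertible stationary Gaussian processes (1.1) with $r_1=r_2=1$, $\Sigma_\varepsilon=I$ and $\max(\|A_j\|_{\rm op},\|\Psi_j\|_{\rm op})\le\rho^j$ for all $j\geq 1$. If $T\le N/\{300\log(1/\rho)\}$, then the minimax risk under $e_{\rm est}$ is bounded away from zero.*

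## 4. Conclusion and discussion

For Gaussian supervised factor models under Assumptions 1 and 2, this paper shows that finding the predictor factors takes a sample of order $sN\min(1,r_2/\log s)$. The sample size is governed by how narrow a frequency band the lag filters can occupy. Spectral bounds are therefore an essential hypothesis in any theorem whose sample size is close to the number of parameters.

Three questions remain open. First, the exact constant is not determined when $r_2$ has the same order as $\log s$. Secondly, Theorem 1 covers both $e_{\rm sub}$ and $e_{\rm est}$, but the matching upper bound is proved only for $e_{\rm sub}$. Estimating the whole tensor in the presence of feedback may need more data. Finally, the upper bounds concern a global minimizer with known ranks and lag order. We make no claim about efficient algorithms or about the selection of $s$ lags among $T_0>s$.

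## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Ahmed, A., Recht, B. and Romberg, J. (2014). Blind deconvolution using convex programming. *IEEE Trans. Inform. Theory* 60, 1711–1732.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234, 419–487.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64, 4872–4894.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 1535–1567.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2342–2359.

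Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34, 335–348.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Han, F., Xu, S. and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Preprint.

Hannan, E. J. (1970). *Multiple Time Series*. Wiley.

Huang, F., Lu, K. and Li, G. (2023). Supervised factor modeling for high-dimensional linear time series. arXiv:2312.00346.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 491–523.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.* 39, 1069–1097.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

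Reinsel, G. (1983). Some results on multivariate autoregressive index models. *Biometrika* 70, 145–156.

Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case. *Bell Syst. Tech. J.* 57, 1371–1430.

Tikhonov, S. and Yuditskii, P. (2020). Sharp Remez inequality. *Constr. Approx.* 52, 233–246.

Wang, D., Zheng, Y., Lian, H. and Li, G. (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. *J. Amer. Statist. Assoc.* 117, 1338–1356.

Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory* 64, 7311–7338.

Zheng, F., Jedra, Y. and Proutiere, A. (2025). Near-optimal rank adaptive inference of high dimensional matrices. arXiv:2510.08117.

Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. *Biometrika* 108, 469–489.

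## Appendix A. Results quoted from the literature

Integrals without limits are over $z=e^{i\omega}$ with respect to $d\omega/2\pi$, and $|E|$ is the corresponding measure of a set. The Chebyshev polynomial of degree $k$ is $\mathsf T_k$.

**(F1) Remez inequality** (Tikhonov and Yuditskii, 2020, Theorem 1.2). Let $p$ be a polynomial of degree at most $s$. If $|p|\le1$ on the unit circle outside a set of measure at most $\mu<1$, then $\max_{|z|=1}|p(z)|\le\mathsf T_s(\sec(\pi\mu/2))$. The right-hand side is at most $\exp\{s\tan(\pi\mu/2)\}$.

**(F2) Smallest singular value** (Bandeira, Boedihardjo and van Handel, 2023, Section 3). Let $Y$ be a $d\times m$ matrix with centered, jointly Gaussian entries. Put

$$\sigma^2=\max(\|\mathbb EYY'\|_{\rm op},\|\mathbb EY'Y\|_{\rm op}),\qquad v^2=\sup_{\|M\|_{\rm F}=1}\mathbb E\langle Y,M\rangle^2.$$

For $t\ge0$, with probability at least $1-e^{-t^2}$,

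$$\lambda_{\min}^{1/2}(YY')\ge\lambda_{\min}^{1/2}(\mathbb EYY')-\|\mathbb EY'Y\|_{\rm op}^{1/2}-C(v\sigma)^{1/2}\log^{3/4}(d+m)-Cvt.$$

This fact is used only for the second assertion of Theorem 2.

**(F3) Fejér–Riesz factorization** (see Hannan, 1970). A nonnegative trigonometric polynomial of degree at most $s$ equals $|p|^2$ for a polynomial $p$ of degree at most $s$. A positive definite matrix trigonometric polynomial of degree at most $s$ with real coefficients equals $D(z)^{\sf H}\Omega^{-1}D(z)$. Here $\Omega\succ0$, and $D$ is a real matrix polynomial of degree at most $s$ with $D(0)=I$ and $\det D(z)\ne0$ for $|z|\le1$.

**(F4) Overlap of random frames** (see Eaton, 1989). If $W$ and $\widetilde W$ are independent and uniform on $\mathcal O^{N\times r}$ with $N\ge2r$, then $R=W'\widetilde W$ has density proportional to $\det(I-RR')^{(N-2r-1)/2}$ on $\{\|R\|_{\rm op}<1\}$.

We also use Gaussian concentration, Anderson's inequality, and the bound $\mathbb P(\chi_m^2\le a^2m)\le(a\sqrt e)^m$ for $0<a<1$. For $\eta\le1$, every subset of the unit ball of a $d$-dimensional normed space contains an $\eta$-net with at most $(3/\eta)^d$ points.

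## Appendix B. Technical details

Section B.1 states five lemmas. Sections B.2 and B.3 prove the results of Sections 2 and 3, and Section B.4 proves the lemmas. Throughout, $r=r_2$, and statements hold sufficiently far along the sequence.

### B.1 More notations and preliminaries

A *filter* is a real linear combination of $z,\dots,z^s$. For a vector $b$ of filters, put $\phi_b=\sum_k|b_k|^2$ and $\|b\|^2=\int\phi_b$. Then $\phi_b\le s\|b\|^2$. Let $I_\mu=\{|\omega|\le\pi\mu\}$, which has measure $\mu$. The *leakage* of a filter $h$ outside $I_\mu$ is $\int_{I_\mu^c}|h|^2$. The decreasing rearrangement of a continuous $\phi\ge0$ is

$$\phi^*(\nu)=\max\{a:|\{\phi\ge a\}|\ge\nu\},\qquad 0<\nu\le1.$$

Let $B_k$ be the $p\times(p+s)$ matrix that applies $b_k(L)$ to a series of length $p+s$. Then $\sum_kB_kB_k'$ is the $p\times p$ Toeplitz matrix with symbol $\phi_b$. Let $X\in\mathbb R^{Ns\times n}$ have columns $(y_{t-1}',\dots,y_{t-s}')'$, and let $\mathcal E$ have columns $\varepsilon_t$, for $s<t\le T$.

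**Lemma B.1 (Toeplitz eigenvalues).** *Let $\phi\ge0$ be a trigonometric polynomial of degree at most $s$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of its $p\times p$ Toeplitz matrix. Then:*

*(a) $\sum_{i>m}\lambda_i\le(p+s)\int_{I_\mu^c}\phi$ whenever $m\ge(p+s)\mu+1$.*

*(b) $\lambda_i\ge\phi^*(\nu)$ whenever $i\le p\nu-s$.*

**Lemma B.2 (Narrow-band filters).** *For $1\le q\le s$ and $\mu\in(0,1)$, there is a $q$-dimensional space of filters in which every unit-norm element has leakage outside $I_\mu$ at most*

$$\pi^2\exp[-\pi q\{\psi(s\mu/q)-\mu\}].$$

**Lemma B.3 (From leakage to risk).** *Let $r=o(N)$, $s=o(n)$ and $1\le q\le r$. Fix $\epsilon\in(0,1)$, and suppose that $\mu=(1-\epsilon)qN/n<1$. If $b_1,\dots,b_q$ in (2.2) have leakage at most $\delta$ outside $I_\mu$, then the minimax risks over (2.2) under $re_{\rm sub}$ and under $e_{\rm est}$ are at least $c_\epsilon q\min\{1,N/(n\delta)\}$.*

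**Lemma B.4 (In-sample error).** *Suppose that Assumptions 1 and 2 and (2.1) hold. With probability at least $1-Cs^{-4}$,*

$$\|(\widehat{\mathcal A}-\mathcal A)_{(1)}X\|_{\rm F}^2\le CrN\log s.$$

*This remains true if $\Theta$ in (2.3) is replaced by a closed subset containing $\mathcal A$.*

**Lemma B.5 (Uniform quantile bound).** *Suppose that Assumption 2 and (2.1) hold. Fix $\epsilon>0$ and put $\mu=(1+\epsilon)rN/n$. Let $x_t$ be i.i.d. $N(0,I_{N-r})$, and let $\Pi$ be a fixed orthogonal projection on $\mathbb R^n$ of corank $d_0\le(r_1+r)s$. Write $Z(b,W)=(b(L)'W'x_t)_{s<t\le T}$. With probability at least $1-e^{-N}$,*

$$\phi_b^*(\nu)\le C_\epsilon\frac{\|\Pi Z(b,W)\|_2^2+1}{n\nu}$$

*for all $\nu\in[\mu,1]$, all $W\in\mathcal O^{(N-r)\times r}$ and all vectors $b$ of $r$ filters with $\|b\|^2\le s$.*

### B.2 Proofs of theoretical results in Section 2

#### B.2.1 Proof of Theorem 1

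Put $u=(1-\epsilon/2)sN/n$ and $\mu=ur/s$, which tends to zero. We use Lemma B.3 with $q=r$ and with $\epsilon/2$ in place of $\epsilon$. If $(1-\epsilon)sN/n\le1$, take any orthonormal filters and $\delta=1$.

Otherwise $u$ is bounded away from one from above, so $\psi(u)\ge c_\epsilon u$, while $\mu=o(u)$. Since $\psi(u)/u$ is nondecreasing,

$$\psi(u)-\mu\ge(1-\epsilon/2)\psi(u)\ge\psi\{(1-\epsilon/2)u\}\ge\psi\{(1-\epsilon)sN/n\}.$$

Take $b_1,\dots,b_r$ to be an orthonormal basis of the space in Lemma B.2. Lemma B.3 then gives both claims. ∎

#### B.2.2 Proof of Theorem 2

**Step 1 (Removing the feedback).** Let $U$ and $U_\perp$ be orthonormal bases of $\mathbb M_2$ and its complement, and let $\mathcal F=\sigma(U'\varepsilon_t:t\in\mathbb Z)$. Since $A_j=A_jUU'$, the process $U'y_t$ is a VAR driven by $U'\varepsilon_t$. It is causal because $\det\{I-U'A(z)U\}=\det\{I-A(z)\}$. Hence $\sum_jA_jy_{t-j}$ is $\mathcal F$-measurable.

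Gaussian conditioning gives

$$\varepsilon_t=\mathbb E(\varepsilon_t\mid U'\varepsilon_t)+U_\perp S^{1/2}x_t,\qquad S=(U_\perp'\Sigma_\varepsilon^{-1}U_\perp)^{-1}.$$

Here the $x_t$ are i.i.d. $N(0,I_{N-r})$ and independent of $\mathcal F$, and $\tfrac12I\preceq S\preceq2I$. Thus $y_t=U_\perp S^{1/2}x_t+\zeta_t$, where $\zeta_t$ is $\mathcal F$-measurable and lies in a fixed subspace of dimension at most $r_1+r$.

The lagged design matrix of $\zeta_t$ therefore has rank $d_0\le(r_1+r)s$. Let $\Pi$ project onto the orthogonal complement of its row space. Since $A(z)U_\perp=0$, the matrix $(\widehat{\mathcal A}-\mathcal A)_{(1)}X\Pi$ equals the matrix with columns $\widehat A(L)U_\perp S^{1/2}x_t$, multiplied on the right by $\Pi$.

Choose orthonormal $\widehat u_1,\dots,\widehat u_{r_1}$ whose span contains the columns of all $\widehat A_j$. The rows of all $\widehat A_jU_\perp S^{1/2}$ lie in one space of dimension $r$. Hence there are $W\in\mathcal O^{(N-r)\times r}$ and vectors of filters $b^{(i)}$ such that

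$$\widehat u_i'\widehat A(z)U_\perp S^{1/2}=b^{(i)}(z)'W',\qquad \|b^{(i)}\|^2\le8r\le s.\tag{B.1}$$

Since $\sum_j\widehat A_j'\widehat A_j\succeq\widehat P$,

$$\sum_i\|b^{(i)}\|^2\ge\tfrac12\|\widehat PU_\perp\|_{\rm F}^2=\tfrac12r\,e_{\rm sub}(\widehat P).\tag{B.2}$$

On the event of Lemma B.4,

$$\sum_i\{\|\Pi Z(b^{(i)},W)\|_2^2+1\}\le CrN\log s.\tag{B.3}$$

**Step 2 (The first assertion).** Apply Lemma B.5 conditionally on $\mathcal F$, with $\mu=(1+\epsilon/2)rN/n$. Write $\phi_i=\phi_{b^{(i)}}$. By (B.3),

$$\sum_i\phi_i^*(\nu)\le C_\epsilon\frac{rN\log s}{n\nu},\qquad\mu\le\nu\le1.\tag{B.4}$$

Now $\|b^{(i)}\|^2=\int_0^1\phi_i^*(\nu)\,d\nu$ and $\log(1/\mu)\le2\log s$. Splitting the integral at $\mu$ and using (B.2), we obtain

$$\tfrac12r\,e_{\rm sub}(\widehat P)\le\mu\sum_i\max\phi_i+C_\epsilon\frac{rN\log^2s}{n}.\tag{B.5}$$

The set $\{\phi_i>\phi_i^*(\mu)\}$ has measure at most $\mu$. By (F3), (F1) and $\mu\to0$,

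$$\max\phi_i\le\phi_i^*(\mu)\exp\{2s\tan(\pi\mu/2)\}\le\phi_i^*(\mu)\exp\{(1+\epsilon)\pi rsN/n\}.$$

Insert this into (B.5) and use (B.4) at $\nu=\mu$. The claimed bound follows outside an event of probability $O(s^{-4})$. That event is negligible in the expectation, because $e_{\rm sub}\le1$ and $N/n\ge s^{-2}$.

**Step 3 (The second assertion).** Let $n\ge(1+\epsilon)sN$. Let $X_x$ be the lagged design matrix of $x_t$, and apply (F2) to $Y=X_x\Pi$ conditionally on $\mathcal F$.

We have $\mathbb EY'Y=(N-r)s\Pi$ and $\mathbb EX_xX_x'=nI$. For a unit vector $a$, the covariance matrix of $X_x'a$ has norm at most $s$. Therefore $(n-sd_0)I\preceq\mathbb EYY'\preceq nI$. Each Gaussian variable occurs in at most $s$ entries of $X_x$, so $v^2\le s$. With $t=\sqrt s$, (F2) gives

$$\lambda_{\min}^{1/2}(YY')\ge\sqrt{n-sd_0}-\sqrt{sN}-C(sn)^{1/4}\log^{3/4}(2n)-Cs\ge c_\epsilon\sqrt n$$

with probability at least $1-e^{-s}$. The last inequality uses $d_0=o(N)$, $s=o(N)$ and $n\le N^3$. It follows that $\|\Pi Z(b,W)\|_2^2\ge c_\epsilon n\|b\|^2$ for all $b$ and $W$. Combining this with (B.2) and (B.3) finishes the proof. ∎

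#### B.2.3 Proof of Corollary 1

The minimax risk is nonincreasing in $n$. It hence suffices to consider $n=\lfloor(1-\epsilon)n_-\rfloor$ and $n=\lceil(1+\epsilon)n_+\rceil$. Both satisfy (2.1), since $rN/n$ has order $\max(r,\log s)/s$.

In the first case, $\psi\{(1-\epsilon)sN/n\}\ge\beta$. The exponential in Theorem 1 is then at least $s\ge n/N$, so $\mathcal R_n\ge c_\epsilon$.

In the second case, use the last assertion of Theorem 2 if $\beta\le1$. If $\beta>1$, its first assertion with $\epsilon/2$ gives

$$\mathcal R_n\le C_\epsilon(\log^3s)\,s^{-1+(1+\epsilon/2)/(1+\epsilon)}\to0.$$

The equivalences in (a) and (b) follow from $\beta\to\infty$ and $\beta\to0$, respectively. For the rate in (a), note that $sN/n\sim\beta/\tau\to\infty$ and $N/n=s^{-1+o(1)}$. Apply Theorems 1 and 2, use $\psi(u)\sim u$, and let $\epsilon\downarrow0$. ∎

### B.3 Proofs of theoretical results in Section 3

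#### B.3.1 Proof of Theorem 3

We may take $n=\lfloor(1-\epsilon)\pi rsN/\log s\rfloor$. Put $\mu=(1-\epsilon/2)rN/n$. Then $\pi s\mu\ge(1+\epsilon/2)\log s$ and $\mu=O(s^{-1}\log s)$. Steps 3 and 4 adapt the second moment method for spiked models (Perry et al., 2018; Banks et al., 2018).

**Step 1 (Filters).** Apply Lemma B.2 with $\lfloor(1-\epsilon/8)s\rfloor$ lags and a large fixed dimension $q$. Since $\psi(u)\sim u$, the leakage outside $I_\mu$ is at most $\delta=s^{-1-\epsilon/4}=o(\mu)$.

Let $h_1,\dots,h_q$ be an orthonormal basis of the resulting space. Bessel's inequality gives $\sum_i|h_i|^2\le s$. For $h=q^{-1/2}\sum_i\pm h_i$ with independent random signs, $\|h\|=1$ and

$$\mathbb E\int|h|^4\le\frac3{q^2}\int\Big(\sum_i|h_i|^2\Big)^2\le\frac{3s}q.$$

Fix signs for which $\int|h|^4\le3s/q$. The numbers $a_j=\int|h|^2z^j$ then satisfy $\sum_ja_j^2\le3s/q$. By averaging, some integer $\ell\in[\epsilon s/(16r),\epsilon s/(8r)]$ satisfies $\sum_{k=1}^{r-1}a_{k\ell}^2\le51r^2/(\epsilon q)$.

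Define $b_k=\sqrt2z^{(k-1)\ell}h$ for $1\le k\le r$. These are filters. Their Gram matrix $\int bb^{\sf H}$ has entries $2a_{(k-k')\ell}$, so its eigenvalues lie in $[3/2,5/2]$ when $q$ is large enough.

**Step 2 (The process).** By (F3), write $I+bb^{\sf H}=D^{\sf H}\Omega^{-1}D$ with $D(z)=I-\sum_{j=1}^sF_jz^j$. Let $f_t$ be the Gaussian VAR with coefficients $F_j$ and innovation covariance $\Omega$. Its spectral density with respect to $d\omega/2\pi$ is

$$(I+bb^{\sf H})^{-1}=I-\frac{bb^{\sf H}}{1+\phi_b}.$$

Hence $\Omega\preceq\operatorname{var}(f_t)\preceq I$. Jensen's formula gives

$$-\log\det\Omega=\int\log(1+\phi_b)\le\mu\log(1+2rs)+2r\delta\to0,$$

so $\Omega\to I$. Integrating the factorization yields $\Omega^{-1}+\sum_jF_j'\Omega^{-1}F_j=I+\int bb^{\sf H}$. Therefore $I\preceq\sum_jF_j'F_j\preceq4I$.

For $W\in\mathcal O^{N\times r}$, let $y_t=Wf_t+(I-WW')\xi_t$, where $\xi_t$ is independent standard Gaussian white noise. This process has $A_j=WF_jW'$, $\ \Sigma_\varepsilon=I+W(\Omega-I)W'$ and $\operatorname{var}(y_t)\preceq I$. It belongs to $\mathcal P$, with $P_2=WW'$.

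Let $H_0=I-\operatorname{var}(f_t)$. For a unit vector $v\in\mathbb R^r$, put $p(z)=\sum_kv_kz^{k-1}$. The band $I_\mu$ is covered by $\lceil\mu\ell\rceil$ periods of $p(z^\ell)$, and $|p|^2\le r$. Thus

$$v'H_0v=\int\frac{2|h|^2|p(z^\ell)|^2}{1+2r|h|^2}\le\frac{\mu+1/\ell}r+2r\delta=\{1+o(1)\}\frac\mu r.$$

Consequently,

$$T\|H_0\|_{\rm op}\le\theta N,\qquad\theta=1-\epsilon/4.\tag{B.6}$$

**Step 3 (Second moment).** Let $H=I-\operatorname{var}\{(f_1',\dots,f_T')'\}$. Then $0\preceq H\prec I$, and the diagonal blocks of $H$ equal $H_0$. The stacked data have covariance $I-H_W$, where $H_W=(I_T\otimes W)H(I_T\otimes W)'$.

Let $\mathcal L_W$ be the likelihood ratio with respect to standard white noise, and let $\mathbb E_0$ denote expectation under white noise. Put $R=W'\widetilde W$ and $\mathbf R=I_T\otimes R$. A Gaussian integral gives

$$\mathbb E_0\mathcal L_W\mathcal L_{\widetilde W}=\det(I-H_WH_{\widetilde W})^{-1/2}=\det(I-H^{1/2}\mathbf RH\mathbf R'H^{1/2})^{-1/2}.$$

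The function $g(u)=-\log(1-u)$ is increasing and convex, with $g(0)=0$. For $0\preceq M\prec I$ and a unit vector $v$, Jensen's inequality gives $g(v'H^{1/2}MH^{1/2}v)\le v'H^{1/2}g(M)H^{1/2}v$, because $\|H^{1/2}v\|_2\le1$. Summing over an eigenbasis of $H^{1/2}MH^{1/2}$ shows that $\operatorname{tr}g(H^{1/2}MH^{1/2})\le\operatorname{tr}\{Hg(M)\}$.

Now use $\mathbf RH\mathbf R'\preceq\mathbf R\mathbf R'$, take $M=\mathbf R\mathbf R'$, and apply (B.6). For $\|R\|_{\rm op}<1$,

$$2\log\mathbb E_0\mathcal L_W\mathcal L_{\widetilde W}\le T\operatorname{tr}\{H_0g(RR')\}\le-\theta N\log\det(I-RR').\tag{B.7}$$

**Step 4 (Conclusion).** Let $W$ and $\widetilde W$ be independent and uniform. The density in (F4) is at most $CN^{r^2/2}\det(I-RR')^{(N-2r-1)/2}$, as is seen by integrating over $\|R\|_{\rm F}\le N^{-1/2}$. Also $\det(I-RR')\le\exp(-\|R\|_{\rm F}^2)$. Since $\theta<1$, (B.7) implies

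$$\mathbb E_{W,\widetilde W}\big[\|R\|_{\rm F}^{2j}\,\mathbb E_0\mathcal L_W\mathcal L_{\widetilde W}\big]=O(N^{-j}),\qquad j=0,1.$$

For any estimator $\widehat P$, the Cauchy–Schwarz inequality and the case $j=1$ bound its average overlap with $WW'$:

$$\mathbb E_0\big\langle\widehat P,\mathbb E_W(\mathcal L_WWW')\big\rangle\le\big\{r\,\mathbb E_0\|\mathbb E_W(\mathcal L_WWW')\|_{\rm F}^2\big\}^{1/2}=O(N^{-1/2}).$$

Hence $\mathcal R_n\to1$. By the case $j=0$, the mixture likelihood ratio has a bounded second moment. Any test whose size tends to zero therefore has average power tending to zero. ∎

#### B.3.2 Proof of Theorem 4

(a) We may take $n=\lfloor Nm_K/80\rfloor$, and $n\ge N$ if $C\ge80$. Put $\mu=N/(2n)\ge40(\log s)/s$ and $s'=\lfloor s/3\rfloor$. Lemma B.2 gives a unit-norm filter $h$ with $s'$ lags and leakage at most $\delta=s^{-2}$ outside $I_{\mu/2}$.

Let $\chi$ be the convolution of $|h|^2$ with the indicator of $I_{\mu/2}$. It is an even trigonometric polynomial of degree less than $s'$, and

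$$0\le\chi\le1,\qquad\int\chi=\mu/2,\qquad\int_{I_\mu^c}\chi\le\delta\mu/2.$$

The Cauchy–Schwarz inequality on $I_\mu$ gives $\|\chi\|^2\ge\mu/5$. Thus the filter $b_1=z^{s'}\chi/\|\chi\|$ has leakage at most $3\delta$ outside $I_\mu$, and

$$\max_{|z|=1}|b_1(z)|^2\le5/\mu\le K/8,\qquad\max_jb_{1j}^2\le5\mu/4.\tag{B.8}$$

Take $b_k=z^{2s'+k}$ for $2\le k\le r$. In (2.2) we then have $\|A(z)\|_{\rm op}^2\le2(K/8+r)$ on the unit circle, and $\Psi(z)^{\pm1}=I\pm A(z)$. Hence $\kappa_{\rm RSS}$ and $1/\kappa_{\rm RSC}$ are at most $2+4r+K/2$, which is at most $K$ if $C\ge4+8r$. Since $N/(3n\delta)\ge1$, Lemma B.3 with $q=1$ and $\epsilon=1/2$ proves (a).

(b) If $K>s/\log s$, the claim follows from Corollary 1 when $C\ge2\pi r$. Suppose that $K\le s/\log s$. By discarding data we may assume (2.1).

The bound on $\kappa_{\rm RSC}$ implies $\max_{|z|=1}\|A(z)\|_{\rm op}\le1+\sqrt{2K}\le3\sqrt K$. Add the constraint $\max_{|z|=1}\|\widehat A(z)\|_{\rm op}\le3\sqrt K$ to (2.3). The derivation of (B.5) is unchanged, and we use it with $\epsilon=1/2$, so that $\mu\le2rN/n$. Since $\widehat A(z)=\widehat A(z)\widehat P$, (B.1) gives

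$$\max\phi_i\le18K\|\widehat PU_\perp\|_{\rm F}^2=18Kr\,e_{\rm sub}(\widehat P).$$

If $n\ge144r_1rKN$, the first term on the right of (B.5) is at most half of the left-hand side. Hence $\mathcal R_n(K)=O(n^{-1}N\log^2s)$, which tends to zero. ∎

#### B.3.3 Proof of Corollary 2

Let $s$ be the largest integer with $s/\log s\le1/\{3\log(1/\rho)\}$. Then $\rho^s\ge s^{-1/3}$ and $\log s=o(N)$. Use the construction in the proof of Theorem 4(a) with $r=1$ and $K=\infty$. Its sample size satisfies $n\sim N/\{240\log(1/\rho)\}$, which exceeds $T$. Also $s=o(n)$, so Lemma B.3 applies. By (B.8), for $j\le s$,

$$\|A_j\|_{\rm op}=\|\Psi_j\|_{\rm op}\le\sqrt{5\mu/2}\le s^{-1/3}\le\rho^j.$$

Both matrices vanish for $j>s$, so the examples belong to the stated class. ∎

### B.4 Proofs of the five lemmas

**Proof of Lemma B.1.** Take any $p+s$ equally spaced points $\omega_j$ on the circle. For $u\in\mathbb C^p$ with Fourier series $\widehat u$, the function $\phi|\widehat u|^2$ has degree less than $p+s$. Its integral therefore equals its average over the grid, and the same holds for $|\widehat u|^2$.

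Thus the Toeplitz matrix is a compression of $\operatorname{diag}\{\phi(\omega_j)\}$ to a subspace of codimension $s$. If $\phi_{(i)}$ is the $i$-th largest grid value, interlacing gives $\phi_{(i+s)}\le\lambda_i\le\phi_{(i)}$.

At most $(p+s)\mu+1$ grid points lie in $I_\mu$, so $\sum_{i>m}\lambda_i\le\sum_{\omega_j\notin I_\mu}\phi(\omega_j)$. Averaging over rotations of the grid proves (a). For some rotation, at least $(p+s)\nu$ grid points satisfy $\phi\ge\phi^*(\nu)$. This proves (b). ∎

**Proof of Lemma B.2.** Put $u=s\mu/q$. The claim is trivial unless $\psi(u)>\mu$, which we now assume. Let

$$a=u^{-2/3},\qquad\ell=\lceil as/q\rceil,\qquad k=s-q\ell,\qquad w=(q/s)\sqrt{u^2-a^{-2}}.$$

Then $1/\ell<\mu$ and $w\le\sqrt{\mu^2-\ell^{-2}}\le\mu$. Also $(1-a)sw=q\psi(u)$ and $k\ge(1-a)s-q$. It follows that $kw\ge q\{\psi(u)-\mu\}>0$. In particular $k\ge1$, and

$$k\sqrt{\mu^2-\ell^{-2}}\ge q\{\psi(u)-\mu\}.\tag{B.9}$$

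The Dolph–Chebyshev window

$$Q(e^{i\omega})=e^{ik\omega/2}\,\mathsf T_k\!\left(\frac{\cos(\omega/2)}{\cos(\pi\mu/2)}\right)$$

is a real polynomial of degree $k$, and $|Q|\le1$ outside $I_\mu$. Consider the $q$-dimensional space of filters

$$h(z)=zQ(z)g(z),\qquad g(z)=(1+z+\dots+z^{\ell-1})\,p(z^\ell),\qquad\deg p<q.$$

The leakage of $h$ is at most $\|g\|^2=\ell\|p\|^2$.

On $I_{1/\ell}$ we have $|1+\dots+z^{\ell-1}|\ge2\ell/\pi$, and this arc is one period of $p(z^\ell)$. Hence $\int_{I_{1/\ell}}|g|^2\ge4\pi^{-2}\|g\|^2$. For $0\le\alpha_0<\alpha<\pi/2$,

$$\log\frac{\cos\alpha_0}{\cos\alpha}=\int_{\alpha_0}^\alpha\tan t\,dt\ge\frac{\alpha^2-\alpha_0^2}2\ge\log\cosh\sqrt{\alpha^2-\alpha_0^2}.$$

Take $\alpha=\pi\mu/2$ and $\alpha_0=\pi/(2\ell)$. This gives $|Q|^2\ge\frac14\exp(\pi k\sqrt{\mu^2-\ell^{-2}})$ on $I_{1/\ell}$. Therefore

$$\|h\|^2\ge\pi^{-2}\exp\big(\pi k\sqrt{\mu^2-\ell^{-2}}\big)\|g\|^2,$$

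and (B.9) completes the proof. ∎

**Proof of Lemma B.3.** Give the first $q$ columns of $\Gamma$ independent $N(0,1/(4N))$ entries, and set the other columns to zero. Then $\|\Gamma\|_{\rm op}\le1$ with probability tending to one. Reveal also $f_t$ and $x_t$ for $1-s\le t\le0$.

Put $N'=N-r-1$ and $T'=T+s\sim n$. Let $G\in\mathbb R^{T'\times N'}$ have rows $x_t'$. After subtracting the known contribution of $f_t$, (2.2) is a linear regression with standard Gaussian errors and design

$$M=(B_1G,\dots,B_qG)\in\mathbb R^{T\times qN'}.$$

The posterior of the unknown entries is Gaussian with covariance $(4NI+M'M)^{-1}$.

Let $m=\lceil T'\mu\rceil+1$. Let $J$ project onto the complement of the leading $m$ eigenvectors of $\sum_{k\le q}B_kB_k'$, with $J=0$ if $m\ge T$. Since $\mathbb EMM'=N'\sum_{k\le q}B_kB_k'$, Lemma B.1(a) gives $\mathbb E\|JM\|_{\rm F}^2\le NT'q\delta$. Hence $\|JM\|_{\rm F}^2\le2NT'q\delta$ with probability at least $1/2$.

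The kernel of $(I-J)M$ has dimension at least $qN'-m\ge\epsilon qN/2$. On the above event, the restriction of $M$ to this kernel has at most $\epsilon qN/4$ squared singular values greater than $8T'\delta/\epsilon$. The posterior covariance thus has at least $k_0=\lceil\epsilon qN/4\rceil$ eigenvalues that are no smaller than

$$v=(4N+8T'\delta/\epsilon)^{-1}.$$

By Anderson's inequality, every ball of squared radius $k_0v/2$ then has posterior probability at most $\mathbb P(\chi^2_{k_0}\le k_0/2)$, which tends to zero. Consequently, for every estimator $\widehat\Gamma$, there is a $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$ under which

$$\|\widehat\Gamma-\Gamma\|_{\rm F}^2\ge k_0v/2\ge c_\epsilon q\min\{1,N/(n\delta)\}$$

with probability at least $1/3$.

It remains to compare the losses. We have $\|\mathcal A_\Gamma-\mathcal A_{\widetilde\Gamma}\|_{\rm F}=\|\Gamma-\widetilde\Gamma\|_{\rm F}$. Let $P_\Gamma$ be the projection onto the predictor factor space, and put $V=(0,-\Gamma,I)$. Then $VP_\Gamma=0$, so $\widetilde\Gamma-\Gamma=V(P_{\widetilde\Gamma}-P_\Gamma)\widetilde W$. When both operator norms are at most one, this gives

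$$\|\widetilde\Gamma-\Gamma\|_{\rm F}\le2\|P_{\widetilde\Gamma}-P_\Gamma\|_{\rm F}.$$

Replacing an estimator of $\mathcal A$ or $P_2$ by its nearest point in the submodel at most doubles its distance from the truth. Both claims follow. ∎

**Proof of Lemma B.4.** The covering argument follows Candès and Plan (2011). Identify a tensor with its matricization, and let $\mathcal D$ consist of the tensors whose two ranks are at most $2r_1$ and $2r_2$. By covering the two loading matrices and the core separately, the Frobenius unit ball of $\mathcal D$ has an $\eta$-net of size at most $(9/\eta)^d$, where

$$d=2(r_1+r_2)N+4r_1r_2s\le CrN.$$

For fixed $M$ and $\lambda,t>0$, the exponential supermartingale and $\Sigma_\varepsilon\preceq2I$ give

$$\mathbb P\{\langle\mathcal E,MX\rangle>\lambda\|MX\|_{\rm F}^2+t/\lambda\}\le e^{-t}.\tag{B.10}$$

The covariance matrix of $y_t-\varepsilon_t$ has rank at most $r_1$ and norm at most $3r_2$. Hence $\mathbb E\|(y_1,\dots,y_T)\|_{\rm op}^2\le Cns^2$ and $\mathbb E\|X\|_{\rm op}^2\le Cns^3$. So $\|X\|_{\rm op}\le\Lambda:=(ns^7)^{1/2}$ with probability at least $1-Cs^{-4}$. We intersect the events below with this one.

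Let $\Xi=\sup\{\langle\mathcal E,MX\rangle:M\in\mathcal D,\|M\|_{\rm F}\le1\}$. A difference of two members of $\mathcal D$ is a sum of four mutually orthogonal members. Thus

$$\langle\mathcal E,(M-\bar M)X\rangle\le2\Xi\|M-\bar M\|_{\rm F},\qquad M,\bar M\in\mathcal D.$$

Apply (B.10) on a $1/4$-net, with $\lambda=\sqrt d/\Lambda$ and $t=5d$. This gives $\Xi\le12\Lambda\sqrt d$ outside an event of probability $e^{-d}$.

The error $\Delta=\widehat{\mathcal A}-\mathcal A$ lies in the ball of radius $4\sqrt r$ in $\mathcal D$. This ball has a $(\sqrt d/\Lambda)$-net of size at most $s^{6d}$. Apply (B.10) on it with $\lambda=1/8$ and $t=7d\log s$. If $M$ is the net point nearest to $\Delta$, then outside an event of probability $s^{-d}$,

$$\langle\mathcal E,\Delta X\rangle\le\tfrac18\|MX\|_{\rm F}^2+56d\log s+24d\le\tfrac14\|\Delta X\|_{\rm F}^2+Cd\log s.$$

Optimality of $\widehat{\mathcal A}$ gives $\|\Delta X\|_{\rm F}^2\le2\langle\mathcal E,\Delta X\rangle$, and the lemma follows. ∎

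**Proof of Lemma B.5.** Let $G\in\mathbb R^{T\times(N-r)}$ have rows $x_t'$, and put $\mathbf B=(B_1,\dots,B_r)$. Then $Z(b,W)=\mathbf B\operatorname{vec}(GW)$. We whiten the leading singular directions of $\Pi\mathbf B$, and then use the small-ball and net argument for rectangular random matrices (Litvak et al., 2005).

*Fixed filters.* Fix $b$ and an integer $m$ with $(1+\epsilon/2)rN\le m\le n$. Suppose that the $m$-th singular value $\sigma_m$ of $\Pi\mathbf B$ is positive. There is an $m\times n$ matrix $Q$ of norm $1/\sigma_m$ such that $Q\Pi\mathbf B$ has orthonormal rows.

Consider the linear map $J(V)=Q\Pi\mathbf B\operatorname{vec}(GV)$. The covariance of $\operatorname{vec}(GV)$ is $V'V\otimes I$. Hence $J(V)$ has covariance at most $I_m$ if $\|V\|_{\rm op}\le1$, and it is exactly $N(0,I_m)$ if $V$ has orthonormal columns.

A $1/2$-net of the operator norm ball and Gaussian concentration give

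$$\|J(V)\|_2\le8\sqrt m\,\|V\|_{\rm op}\quad\text{for all }V,$$

outside an event of probability $5^{rN}e^{-9m/2}\le e^{-2m}$.

Next take an $\eta$-net of $\mathcal O^{(N-r)\times r}$ in operator norm. The probability that $\|J(W)\|_2\le9\eta\sqrt m$ at some net point is at most

$$(3/\eta)^{rN}(15\eta)^m\le\big(45\eta^{\epsilon/(2+\epsilon)}\big)^m\le e^{-2m}$$

for a small $\eta$ that depends only on $\epsilon$. Outside these two events, $\|J(W)\|_2\ge\eta\sqrt m$ for every $W$. Therefore

$$\|\Pi Z(b,W)\|_2\ge\eta\sqrt m\,\sigma_m(\Pi\mathbf B)\quad\text{for all }W.\tag{B.11}$$

This inequality is trivial if $\sigma_m=0$.

*Uniformity in the filters.* Take an $n^{-2}$-net of $\{b:\|b\|^2\le s\}$. Its logarithmic size is $O(rs\log n)$. This is $o(rN)$, because $n\le N^3$ and because $s\log s=o(N)$ implies $s\log N=o(N)$. Hence, with probability at least $1-e^{-N}$, (B.11) holds for all net points and all $m$, and also $\|G\|_{\rm F}\le n$.

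Moving $b$ to its nearest net point changes $\mathbf B$ by at most $\sqrt s/n^2$ in operator norm. It changes $Z(b,W)$ by at most $\sqrt s/n$. Thus, for all $b$, $W$ and $m$ in the stated ranges,

$$\|\Pi Z(b,W)\|_2+1\ge\eta\sqrt m\,\sigma_m(\Pi\mathbf B).\tag{B.12}$$

*Passing to the symbol.* Given $\nu\in[\mu,1]$, put $m=\lfloor n\nu\rfloor-s-d_0$. Since $s+d_0=o(N)$, we have $m\ge(1+\epsilon/2)rN$ and $m\ge n\nu/2$. By interlacing and Lemma B.1(b),

$$\sigma_m^2(\Pi\mathbf B)\ge\lambda_{m+d_0}(\mathbf B\mathbf B')\ge\phi_b^*(\nu).$$

Substituting this into (B.12) proves the lemma. ∎
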